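# Convex failure domains: naive Monte-Carlo is optimal among dimension-free algorithms, even with gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a standard Gaussian vector and let $F=\{x\mid g(x)>q\}$ have probability $p$. With exact conditional sampling, Moving Particles draws $X$ given $F$ in about $\log 1/p$ moves, in any dimension. We ask whether a real algorithm can match this when $g$ is concave and every call returns its exact value and a supergradient.

It cannot. Among guarantees valid in every dimension: (1) drawing one approximate realisation of $X$ in $F$ takes order $1/p$ calls; (2) estimating $p$ with relative precision $\delta$, or a quantile with that precision on its probability, takes order $1/(p\delta^2)$ calls. These are the costs of naive Monte-Carlo. The hard problems have an extremely large dimension, so the results rule out dimension-free guarantees and do not predict the cost in moderate dimension.

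We also show that multiplying $X$ by an independent lognormal factor with any parameter $\kappa\in(0,1]$ makes the cost of estimating $p$ polynomial in $\log 1/p$, $1/\delta$ and $1/\kappa$, uniformly in the dimension.

*Keywords:* Rare event simulation, Multilevel Splitting, Oracle complexity, Convexity, Gaussian measure

## 1. Introduction

**Context.** A system fails when a limit-state function $g$ of a random input $X\in\mathbb R^d$ exceeds a threshold $q$. The function is an expensive code, so the cost of a method is its number of calls to $g$. Naive Monte-Carlo needs order $1/(p\delta^2)$ calls to estimate the failure probability $p$ with relative precision $\delta$. This cost is large, but it does not depend on $d$.

**Multilevel Splitting algorithms.** Subset Simulation [1] aims to keep this independence from $d$ while replacing $1/p$ by a power of $\log 1/p$. Exact conditional sampling achieves this [10, 12]. In Walter's formulation [21], a particle enters $F$ after a Poisson number of moves with mean $\log 1/p$. With $n_c$ cores, estimating $p$ takes a time of about $T(\log p)^2/(n_c\delta^2)$.

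Here $T$ is the burn-in, the number of calls that stands in for one exact move. Walter sets $T=20$ in the examples and suggests meta-models as a way to save these calls. The question is whether the true cost of a move can be bounded independently of $d$.

Some assumption is needed, because the level sets of a general $g$ can lead particles away from $F$ [3]. Concavity is the natural one. All level sets are then convex and all conditional laws are strongly log-concave.

**Algorithms for convex domains.** Volumes of convex bodies can be estimated in polynomial time [7]. The Gaussian measure of a convex set containing the unit ball takes $\widetilde O(d^3/\delta^2)$ membership queries [6]. Dimension-free sampling bounds are known under Lipschitz conditions on the log-density relative to the Gaussian [8, 11]. These conditions exclude conditioning on a set.

**Lower bounds.** With membership queries, nearly $d^2$ queries are needed for volume estimation [18] and uniform sampling [19], and nearly $d^3$ for rounding [14]. Chewi *et al.* [5] give lower bounds with gradients in terms of the condition number. None of these results excludes a cost polynomial in $\log 1/p$. Vence-Nogueira [20] obtains an exponential dimension-free bound for Lipschitz tilts of a Gaussian, using values only and without convexity.

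**Main results.** We assume that $X$ is standard Gaussian, that $g$ is concave, and that calls return values and supergradients. The bounds concern budgets that must suffice in every dimension.

- After $Q$ calls, the output of any sampler can be at total variation distance about $1-(Q+1)p$ from the law of $X$ given $F$ (Theorem 1).
- For $p\le1/6$ and $\delta\le1/10$, the optimal budget for estimating a probability in $[p/2,p]$ lies between $1/(3000p\delta^2)$ and $\lceil 6/(p\delta^2)\rceil$ (Theorem 2). The same lower bound holds for quantiles (Theorem 3).

Computation between calls is unrestricted, so these bounds cover splitting, adaptive importance sampling, gradient-based Markov chains and meta-models. Theorem 4 shows that a lognormal scale factor on the input removes the obstruction.

The construction borrows three known tools: the many distant facets of Nazarov's body [16], a hidden random basis protected by a barrier as in [4], and Gaussian conditioning along an iteration [2]. Its main new ingredient is a family of *witnesses*, which prevents a gradient from being exploited at the place where it was obtained.

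Proofs are in the appendix.

## 2. Sampling the failure domain

### 2.1. Framework

Let $\mu$ be the standard Gaussian law on $\mathbb R^d$, and $\Phi$ the standard normal *cdf*. A *problem* consists of:

- a dimension $d$ and a threshold $q$;
- a concave function $g:\mathbb R^d\to\mathbb R$;
- a fixed measurable choice of supergradient $\nabla g(x)$, which is the gradient wherever $g$ is differentiable.

We write $F=\{g>q\}$ and $p_F=\mu(F)$. A call at $x$ returns $g(x)$ and $\nabla g(x)$ exactly.

An *algorithm with budget $Q$* is defined for every $d$. It knows $d$ and $q$, may be randomised, and makes at most $Q$ adaptive calls.

### 2.2. Finding a point and drawing a point

Finding some point of $F$ is cheap, by the classical centre-of-gravity method. Keep a polyhedron containing $F$, and call $g$ at the mean of $\mu$ restricted to it. If this point is not in $F$, the supergradient gives a cut through it. The cut removes at least a fraction $1/e$ of the mass [15]. Hence $1+2.2\log(1/p_F)$ calls suffice in any dimension.

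Drawing a point with the right law is exponentially more expensive.

**Theorem 1.** *Let $p\in(0,1)$ and $\beta>0$. For every algorithm with budget $Q$ that outputs a point, there is a problem with $|p_F-p|\le\beta$ on which*
$$d_{\rm TV}\big(\text{law of the output},\ \mu(\cdot\mid F)\big)\ \ge\ 1-(Q+1)p-\beta .$$

**Remark 1.** Rejection sampling with $Q$ tested draws and a last untested one attains distance $(1-p_F)^{Q+1}$. The bound is therefore sharp to first order in $(Q+1)p$. It also shows that a sampler making $O(\log 1/p)$ moves of $T$ calls each needs $T$ of order $1/(p\log 1/p)$ in the worst case.

### 2.3. Description of the limit-state function

The domain is an intersection of constraints, arranged in levels $1,\dots,m$. Each is violated with a small probability $\eta$. Level $j+1$ varies on a much finer scale than level $j$, and a call sees level $j$ only if all finer levels are satisfied.

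A random move large enough to repair level $j$ redraws all the finer levels. A gradient step could avoid this, so each constraint also contains witnesses. These are sums that are almost constant at typical points. A gradient step that repairs the constraint makes them collapse, and the coarser levels then become invisible.

**Parameters.** Fix integers $Q,m\ge1$ and reals $z\ge0$, $\lambda\in[0,2]$. Put $\eta=1-\Phi(z)$. Asymptotic notation refers to an integer $N\to\infty$, and implied constants may depend on $Q,m,z,\lambda$. Set
$$H=(\log N)^2,\quad n=N^{6m+9},\quad \omega=n^{-1/3},\quad \Lambda_j=N^{2(m+1-j)},\quad \tau_0=n^4,\quad \tau_{j+1}=\tau_j^5 .$$

A *field* of size $k$ and threshold $\tau$ is a set of $\lfloor k/(2-2\Phi(\tau))\rfloor$ indices. We use the following disjoint fields and call their union $I$.

| Field | Range | Size | Threshold |
|---|---|---|---|
| $\mathcal D_0$ | | $2$ | $\tau_0$ |
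| $\mathcal D_j$ | $1\le j\le m$ | $N$ | $\tau_j$ |
| $\mathcal W_{j,a}$ | $1\le j\le m,\ 0\le a\le Q$ | $n$ | $\tau_j^2$ |

Each index of $\mathcal D_0$ is *switched on* independently with probability $\lambda/2$. This extra level 0 serves in the estimation problems.

**Constraints and guards.** For $u\in\mathbb R^I$, the *height* of an index $i$ is $h_i=\tau(|u_i|-\tau)$, where $\tau$ is the threshold of its field. For $R\ge0$, define
$$D_j=\frac{\sum_{i\in\mathcal D_j}h_i^+-N}{\sqrt{2N}},\qquad w_{j,a}=\frac1n\sum_{i\in\mathcal W_{j,a}}h_i^+-1-2\omega,\qquad w_*=\tau_{m+1}(R-1)-2\omega,$$
$$U_j=w_*+\sum_{j'\ge j}\sum_a w_{j',a}\quad(1\le j\le m),\qquad U_0=U_1 .$$

The *constraints* are
$$C_j=D_j-z+\Lambda_jU_j\quad(1\le j\le m),\qquad C_{0,i}=h_i+\Lambda_0U_0\quad(i\in\mathcal D_0\text{ switched on}).$$

The *guards* are the single guards $h_i-H$ for $i\in I$, the witness guards $w_{j,a}+\omega$, and the radial guard $w_*+\omega$.

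Put $B=(H+1)|I|+\Lambda_0(m(Q+1)+1)$ and $\varepsilon=\omega/(3B)$. Let $\Psi(u,R)$ be the maximum of the following terms:
$$0,\qquad\text{all guards},\qquad \text{all }\varepsilon^{m+1-j}C_j,\qquad \text{all }\varepsilon^{m+1}C_{0,i}.$$
Take an $I\times d$ matrix $A$ with independent standard normal entries, and set
$$g(x)=-\Psi\big(Ax/\sqrt d,\ |x|/\sqrt d\big),\qquad q=-\varepsilon^{m+1}\omega .$$

Every term is convex in $x$, so $g$ is concave. A call differentiates the first maximal term in a fixed order. The derivative of $h_i^+$ is taken to be zero when $h_i\le0$, and that of $|x|$ to be zero at the origin.

**Reaching a level.** A point is *admissible* if all guards are at most $\omega$. It *reaches level $j$*, for $0\le j\le m$, if it is admissible and
$$C_{j'}\le\omega\ \text{ for all }j'>j,\qquad \Lambda_jU_j\ge-N .$$

**Lemma 1.**

*(a) A point that reaches $j-1$ also reaches $j$, and satisfies $\Lambda_jU_j\ge-1/N$.*

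*(b) At a point that reaches $j$, every summand of $U_j$ lies in $[-1/N,0]$, and $|R-1|\le1/\tau_{m+1}$.*

*(c) At a point that does not reach $j$, no term of level $j$ is maximal, unless $j\ge1$, the point is admissible and $D_j>N$.*

**Lemma 2.** *Take $d$ large enough in terms of $N$. With probability $1-o(1)$ over $A$ and the switches, both $p_F$ and $\mu(g=0)$ equal $e^{-\lambda}(1-\eta)^m+o(1)$. With the same probability, a point drawn from $\mu(\cdot\mid F)$ reaches level 0 with probability $1-o(1)$.*

We fix such a dimension $d\ge Q$.

### 2.4. Move of an algorithm through the levels

We may assume that the algorithm makes exactly $Q$ calls. Let $(u_l,R_l)$ be the argument of $\Psi$ at call $l$, and let $\alpha_l\in\mathbb R^I$ be the $u$-gradient of the returned term. On each field, $\alpha_l$ is a multiple of a vector with entries in $\{-1,0,1\}$.

**Lemma 3.** *The run can be built from an $I\times Q$ standard Gaussian matrix $\Xi$ with rows $\xi_i$, the switches, and independent auxiliary randomness, so that*
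$$u_l=R_l\,\Xi\theta_l+\sigma_l,\qquad \theta_l\in S^{Q-1},\qquad \sigma_l\in\operatorname{span}(\alpha_1,\dots,\alpha_{l-1}).\tag{1}$$
*The answers before call $l$, and $(R_l,\theta_l,\sigma_l)$, are determined by the auxiliary randomness, the earlier values and gradients of $\Psi$, and the rows $\xi_i$ indexed by the supports of $\alpha_1,\dots,\alpha_{l-1}$.*

The *shift* $\sigma_l$ represents the extra freedom given by gradients. It takes at most $3^Q$ distinct values on each field.

Define the *natural height* $\bar h_i(\theta)=\tau(|\xi_i\cdot\theta|-\tau)$. The distance between two calls with directions $\theta,\theta'$ is $\min(|\theta-\theta'|,|\theta+\theta'|)$. We use the radii
$$\rho_j=n/\tau_j,\qquad r_j=n\rho_{j+1},$$
which satisfy $\rho_{j+1}\ll r_j\ll\rho_j$.

**Lemma 4.** *There is a constant $K$ such that the following event $\mathcal G$ has probability $1-o(1)$.*

*(G1) In every field, $|\xi_i|\le2\tau$ for all $i$.*

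*(G2) In every field of level $j\ge1$ and size $k$, for all $\theta$ and all $s\in[-1,1]$,*
$$\big|\#\{i:\bar h_i(\theta)>s\}-ke^{-s}\big|\le k^{2/3}.$$

*(G3) In every field of level $j\ge1$, for all $\theta,\theta'$ at distance at least $\rho_j/4$ and all $s\in\mathbb R$,*
$$\#\big\{i:\ \bar h_i(\theta)>-1,\ \ \tau\big||\xi_i\cdot\theta'+s|-\tau\big|\le2H\big\}\le K .$$

Thus a common shift cannot bring many indices that are high in one direction to the threshold in a distant direction.

The *truncated run* uses the same random variables, but at each call it leaves the unreached levels out of the maximum. We analyse it by revealing $\Xi$ gradually.

**Algorithm 1 (Record of the truncated run).**

- Reveal the auxiliary randomness and all rows of the witness fields.
- For $l=1,\dots,Q$:
  1. In $\mathcal D_0,\dots,\mathcal D_m$, reveal the rows with $\bar h_i(\theta_l)>H/2$.
  2. For $j=m,m-1,\dots,0$, as long as the call reaches $j$, reveal the rows of $\mathcal D_j$ with $\bar h_i(\theta_l)>-1$.

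A row of $\mathcal D_0$ is always revealed together with its switch.

Consider a call that reaches $j$.

- It is *$j$-new* if it is at distance at least $r_j$ from every earlier call that reaches $j$. Let $\nu_j$ be the number of such calls.
- For $j\ge1$, it is *$j$-fresh* if the same holds with $\rho_j$ in place of $r_j$.
- A $j$-fresh call is *defective* if the sum $S$ of $\bar h_i(\theta_l)^+$ over the rows of $\mathcal D_j$ newly revealed in its step 2 satisfies $(S-N)/\sqrt{2N}\ge z+1/H$.

**Lemma 5.**

*(a) The record determines the truncated run.*

*(b) On $\mathcal G$, the true and truncated runs coincide.*

*(c) If $f_j$ calls are $j$-fresh and $f'_j$ of them are defective, then $\operatorname E f'_j\ge\eta\operatorname E f_j-o(1)$.*

*(d) The expected number of revealed rows of $\mathcal D_0$ is at most $15\operatorname E\nu_0+o(1)$.*

The next lemma is the central step. To pass a defective call, the algorithm must solve the finer levels a second time nearby.

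**Lemma 6.** *On $\mathcal G$, let $l_0$ be a defective $j$-fresh call. Suppose that a call within distance $2Qr_j$ of $l_0$ reaches $j-1$. Then some call that reaches $j$ has its distance to $l_0$ in $(2Qr_j,\rho_j/2)$.*

Each level therefore multiplies the cost by $1+\eta$.

**Proposition 1.** $\operatorname E\nu_0\le Q(1+\eta)^{-m}+o(1)$.

Given $p_1\in(0,1)$, we choose $\eta=1-p_1^{1/m}$, with $m$ large enough that $\eta\le1/2$. Then
$$(1-\eta)^m=p_1,\qquad (1+\eta)^{-m}\longrightarrow p_1\quad\text{as }m\to\infty.\tag{2}$$
This is why the lower bounds have the exact order of naive Monte-Carlo.

## 3. Application to the estimation of probabilities

### 3.1. The lower bound

Changing $\lambda$ by $3\delta$ changes $\log p_F$ by about $3\delta$. The algorithm can detect this only through the switches of level 0.

**Proposition 2.** *Suppose $\delta\le1/10$, $(1+\eta)^{-m}\le6p$ and $Q\le1/(3000p\delta^2)$. The laws of the output under $\lambda=1$ and $\lambda=1+3\delta$, averaged over the random problem, are at total variation distance at most $0.28+o(1)$.*

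**Theorem 2.** *Let $0<p\le1/6$ and $0<\delta\le1/10$. Suppose that an algorithm with budget $Q$ satisfies*
$$\operatorname P\big[\,|\widehat p-p_F|\le\delta p_F\,\big]\ge2/3$$
*on every problem, in every dimension, with $p_F\in[p/2,p]$. Then $Q>1/(3000\,p\delta^2)$.*

### 3.2. Comparison with naive Monte-Carlo

By Chebyshev's inequality, naive Monte-Carlo meets this requirement with $\lceil6/(p\delta^2)\rceil$ calls. Concavity, adaptivity and gradients together improve its dimension-free worst case by at most a universal constant.

The same holds for the effective computing time of [21], the largest number of calls made by one core. With $n_c$ cores it is at least $1/(3000\,n_c\,p\delta^2)$.

## 4. Application to the estimation of quantiles

Here the algorithm receives $p$ in place of $q$ and outputs a threshold $\widehat q$.

**Theorem 3.** *Let $0<p\le1/6$ and $0<\delta\le1/10$. Suppose that an algorithm with budget $Q$ satisfies*
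$$\operatorname P\big[\,|\mu(g>\widehat q)-p|\le\delta p\,\big]\ge2/3$$
*in every dimension, for every concave $g$ such that $g(X)$ has a density. Then $Q>1/(3000\,p\delta^2)$.*

An empirical quantile of $O(1/(p\delta^2))$ independent samples meets this requirement, so the order is again optimal.

## 5. Inputs with a random scale

### 5.1. A dimension-free algorithm

The construction relies on $|X|/\sqrt d$ being almost constant. A small uncertainty on the overall scale of the input changes the answer.

**Theorem 4.** *Let $X=e^{\kappa G}Z$, where $G\sim\mathcal N(0,1)$ and $Z\sim\mu$ are independent and $\kappa\in(0,1]$. Let $g$ be concave with $\operatorname P[g(X)>q]\ge p$. Given $p$, $\kappa$ and $\delta\in(0,1/2)$, one can estimate $\operatorname P[g(X)>q]$ with relative error $\delta$, with probability at least $2/3$. The number of calls is polynomial in $\log 1/p$, $1/\delta$ and $1/\kappa$, and does not depend on $d$.*

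The algorithm restricts $g$ to a random subspace of small dimension and computes convex volumes there. The use of hypercontractivity to show that a random subspace samples a small set accurately follows Klartag and Regev [13].

### 5.2. Perspectives

Our proof takes $d$ at least doubly exponential in $Q$, which is consistent with the polynomial bounds of [6]. Two questions remain.

- What is the smallest dimension in which order $1/p$ calls with gradients are necessary?
- Do the bounds persist for smooth $g$ when higher derivatives are returned?

## Appendix

For a field of size $k$ with $M$ indices and standard normal $u_i$, Mills' ratio gives
$$M\operatorname P[h_i>s]=ke^{-s}\big(1+O(H^2/\tau^2)\big)\quad(|s|\le H),\qquad M\operatorname E(h_i^+)^r=r!\,k\big(1+O(\tau^{-2})\big)\quad(r=1,2,3).\tag{3}$$
Throughout, $N$ is large.

### Proof of Lemma 1

At an admissible point all the $w$'s are nonpositive, so $U_{j-1}\le U_j\le0$. Part (a) follows from $\Lambda_{j-1}=N^2\Lambda_j$. Part (b) follows from $\Lambda_j\ge N^2$.

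For (c), let $\Gamma$ be the maximum of $0$ and the guards. Every constraint is at most $B(1+\Gamma)$. There are three ways not to reach $j$.

- The point is not admissible. Then $\Gamma>\omega$, so $\varepsilon B(1+\Gamma)<\Gamma$.
- It is admissible and $C_{j'}>\omega$ for some $j'>j$. A term of level $j$ is then at most $\varepsilon^{m+1-j'}\cdot2B\varepsilon<\varepsilon^{m+1-j'}\omega$.
- It is admissible and $\Lambda_jU_j<-N$. The constraints of level $j$ are then negative, provided $j=0$ or $D_j\le N$. ∎

### Proof of Lemma 2

For fixed $N$, as $d\to\infty$, $AA^{\mathsf T}/d$ tends to the identity and $|X|/\sqrt d$ tends to 1 in probability. Up to an error $o(1)$, we may therefore take $u$ standard Gaussian and $w_*\in[-3\omega,-\omega]$.

By (3), with probability $1-o(1)$ all heights are below $H$ and all $w_{j,a}$ lie in $[-3\omega,-\omega]$. The guards are then nonpositive, and $\Lambda_jU_j=O(1/N)$ for every $j$.

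On this event, both $x\in F$ and $g(x)=0$ amount to the following conditions, up to $O(1/N)$ in the thresholds:

- $D_j\le z$ for $1\le j\le m$;
- $h_i\le0$ for every switched-on index $i$.

The $D_j$ are independent, and asymptotically standard normal by (3) and Lyapunov's theorem. A fraction $\lambda/2+o(1)$ of $\mathcal D_0$ is on, so the second condition has probability $e^{-\lambda}+o(1)$. This gives both probabilities. Finally, every point of $F$ in this event reaches level 0. ∎

### Proof of Lemma 3

Write $y_l=x_l/\sqrt d$. Choose successively orthonormal vectors $e_1,\dots,e_Q$ with $y_l\in\operatorname{span}(e_1,\dots,e_l)$. Let $P_l$ project onto this span, and let $\Pi_l$ project onto $\operatorname{span}(\alpha_1,\dots,\alpha_l)$.

Expose in turn $Ae_1,A^{\mathsf T}\alpha_1,Ae_2,A^{\mathsf T}\alpha_2,\dots$ Each is a linear observation of $A$ chosen from the earlier ones. By induction, the component of $A$ orthogonal to the observations made so far is conditionally standard Gaussian on that subspace.

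We may therefore generate
$$Ae_l=\Pi_{l-1}Ae_l+(\mathrm{Id}-\Pi_{l-1})\Xi_l,$$
where the first summand is already known and $\Xi_l$ is column $l$ of $\Xi$. If $\alpha_l$ adds a unit vector $v$ orthogonal to the earlier $\alpha$'s, we generate
$$A^{\mathsf T}v=P_lA^{\mathsf T}v+(\mathrm{Id}-P_l)\zeta_l,$$
with an independent $\zeta_l\sim\mu$. The auxiliary randomness consists of the $\zeta_l$ and the algorithm's own randomness.

We have $Ae_l-\Xi_l=\Pi_{l-1}(Ae_l-\Xi_l)$. This gives (1), with $R_l\theta_l$ the coordinates of $y_l$ in the basis $(e_s)$. These differences, and the vectors $A^{\mathsf T}\alpha_s$, involve $\Xi$ only through rows in the supports of the $\alpha$'s obtained so far. This proves the last assertion.

The same recursion defines the truncated run. ∎

### Proof of Lemma 4

A field has $O(k\tau e^{\tau^2/2})$ rows, and $\operatorname P[|\xi_i|>2\tau]\le2^{Q/2}e^{-\tau^2}$. This gives (G1).

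Under (G1), changing a direction by $\tau^{-3}$ changes natural heights by at most $2/\tau$. In (G3), only $|s|\le4\tau$ matters. It is thus enough to work on nets of mesh $\tau^{-3}$ in $\theta,\theta',s$, with a little slack. These nets have $N^{O(1)}$ points.

For (G2), each count is binomial. By (3) and Bernstein's inequality, a deviation of $k^{2/3}/2$ has probability at most $2e^{-ck^{1/3}}$. Since $k\ge N$, the union bound applies.

For (G3), relax $-1$, $2H$ and $\rho_j/4$ to $-2$, $3H$ and $\rho_j/8$. Given $\xi_i\cdot\theta$, the variable $\xi_i\cdot\theta'$ has density $O(1/\rho_j)$. The expected count is therefore $O(kH/(\tau\rho_j))\le1/N$. By independence of the rows, the count exceeds $K$ with probability at most $N^{-K}$. A large constant $K$ completes the union bound. ∎

### Proof of Lemma 5

**(a)** We show by induction that the supports of the $\alpha$'s contain only revealed rows. By Lemma 3, $(R_l,\theta_l,\sigma_l)$ is then known before call $l$, and unrevealed indices have zero shift.

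After step 1, the single guard of an unrevealed index is at most $-H/2+2\tau^2(R_l-1)^+$. This is either negative or smaller than the radial guard. So it is not maximal and does not affect admissibility.

If the call reaches $j$, then after step 2 the unrevealed indices of $\mathcal D_j$ have negative height. They do not contribute to $D_j$, and for $j=0$ their constraints are negative. The record thus decides in turn which levels are reached. It also determines the returned term, whose gradient is supported on revealed rows.

It follows that, given the record at any stage, the unrevealed rows of a field are independent Gaussians conditioned to avoid the region exposed so far. Their switches keep their original law.

**(b)** At an admissible call, an index of $\mathcal D_j$ with positive height was either revealed earlier or has natural height above $-1$. For $j\ge1$, (G2) bounds the number of such indices by $3QN$. Hence $D_j=O(H\sqrt N)\le N$. Lemma 1(c) and induction on the calls conclude.

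**(c)** Condition on the record just before step 2 exposes $\mathcal D_j$ at a $j$-fresh call with direction $\theta$. We may assume that at most $3QN$ of its $M$ rows have been revealed, since this holds on $\mathcal G$.

Let $\theta'$ be the direction of an earlier call that reaches $j$. Then $|\theta\pm\theta'|^2\le4-\rho_j^2$. A row with natural height above $-1$ in both directions satisfies $|\xi_i\cdot(\theta\pm\theta')|\ge2(\tau_j-1/\tau_j)$ for one of the signs. Among $M$ unconditioned rows, the expected number of such rows is $O(N\tau_je^{-n^2/8})=o(1)$. The regions exposed in step 1 contribute $O(Ne^{-H/2})=o(1)$. The whole exposed region has Gaussian measure $O(N/M)$.

Now compare the newly revealed rows with $\bar h_i(\theta)>0$ to those of $M$ unconditioned rows. Both form binomial point processes, within $O(N^2/M)$ of Poisson processes in total variation. Their mean measures differ by $o(1)$ in total variation norm. Their laws therefore differ by $o(1)$.

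As in Lemma 2, the call is defective with conditional probability $\eta+o(1)$, uniformly in the record. Summing over calls gives (c).

**(d)** Every call that reaches 0 is within $Qr_0$ of a 0-new call. So the region exposed in step 2 is contained in the union of $\{|\xi|>2\tau_0\}$ and $\nu_0$ sets of the form $\{\bar h(\theta)>-2\}$.

By (3), $M$ times the measure of the whole exposed region is at most $2e^2\nu_0+o(1)$. At each stage, the conditional expected number of new rows is at most $(1+o(1))M$ times the newly exposed measure. Sum over the stages and use $2e^2<15$. ∎

### Proof of Lemma 6

Suppose that the conclusion fails. Every call that reaches $j$ is then either *near*, within $2Qr_j$ of $l_0$, or *far*, at distance at least $\rho_j/2$. No near call precedes $l_0$. Let $l$ be the first near call that reaches $j-1$, and consider only calls up to $l$.

Heights are even in $u$, and changing the sign of an $\alpha$ preserves the spans in (1). Changing signs if necessary, we may assume $|\theta_s-\theta_{l_0}|\le2Qr_j$ for every near call $s$. By (G1) and Lemma 1(b), in each field of level $j$,
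$$\tau\,\big|R_s\,\xi_i\cdot\theta_s-\xi_i\cdot\theta_{l_0}\big|=O(n^{-2})\qquad\text{for near }s.\tag{4}$$
At a far call, replacing $R_s$ by 1 likewise changes heights by $O(n^{-2})$.

Write $\bar h_i=\bar h_i(\theta_{l_0})$. The *natural sign* of $i$ is the sign of $\xi_i\cdot\theta_{l_0}$.

There are $Q+1$ witness fields of level $j$. Choose one, $\mathcal W$, whose witness guard is never returned. Before call $l$, an index of $\mathcal D_j\cup\mathcal W$ can occur in a gradient in only three ways:

- through its single guard;
- through a constraint returned at a far call;
- through $C_j$ returned at a near call.

*Step 1: exceptional indices.* An index of $\mathcal D_j\cup\mathcal W$ with $\bar h_i>0$ is *exceptional* if it occurs in one of the first two ways. Single guards give at most $Q$ of them.

An index occurring in the second way has height in $(0,H+1]$ at that call. The shift there takes at most $3^Q$ values on each field, so (G3) allows at most $3^QK$ such indices per field and per call. There are thus $O(1)$ exceptional indices.

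The other indices with $\bar h_i>0$ have zero shift at $l_0$. Since $l_0$ is admissible,
$$\sum_{i\in\mathcal W\text{ not exceptional}}\bar h_i^+\le n(1+2\omega)+O(1).\tag{5}$$

*Step 2: few other indices can help the witness.* We claim that at a near call, all but $O(1)$ of the indices of $\mathcal W$ with positive height satisfy $\bar h_i>-1/n$.

Take such an index. Consider the first earlier call in whose gradient it occurs, or the present call if there is none. The index has zero shift there. Apart from at most $Q$ indices coming from single guards, that call reaches $j$ and the index has positive height at it.

If that call is near, (4) gives $\bar h_i>-1/n$. If it is far, the index has natural height above $-1$ in a direction at distance at least $\rho_j/4$ from the present one. By (G3), only $O(1)$ such indices have height in $(0,H+1]$ at the present call. The claim follows.

*Step 3: the shifts stay small.* List the near calls as $l_0<l_1<\dots$, ending with $l$. Put $b_t=H^{2t}/N$, which tends to 0 for $t\le Q$. We prove by induction that the following holds at $l_t$ for non-exceptional indices.

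- (i) Each $i\in\mathcal W$ with $\bar h_i>b_{t+1}$ has positive height and its natural sign.
- (ii) Each $i\in\mathcal D_j$ with $\bar h_i>1/n$ has height $\bar h_i+O(n^{-2})>0$ and its natural sign.

Assume this at the earlier near calls. A non-exceptional index is *regular* if it lies in $\mathcal W$ with $\bar h_i>b_t$, or in $\mathcal D_j$ with $\bar h_i>1/n$.

Restricted to regular indices, every earlier gradient is a multiple of one fixed vector. So there is a single real number $c$ such that the shift at $l_t$, multiplied by the natural sign, equals
$$c\,\frac{\tau_j}{\sqrt{2N}}\quad\text{on regular indices of }\mathcal D_j,\qquad c\,\frac{\Lambda_j\tau_j^2}{n}\quad\text{on regular indices of }\mathcal W .$$

By (G2), $\mathcal D_j$ has a regular index. Admissibility and (G1) bound its shift by $4\tau_j$, so $|c|\le4\sqrt{2N}$. The shift of a regular index of $\mathcal W$ is then below half the threshold $\tau_j^2$. Such an index keeps its natural sign, and its height is
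$$\bar h_i+\gamma+O(n^{-2}),\qquad \gamma=c\Lambda_j\tau_j^4/n .$$

By (G2), at least $n/4$ regular indices of $\mathcal W$ have $\bar h_i>1$. Admissibility therefore gives $\gamma\le H+1$.

Suppose that $\gamma<0$. By Steps 1 and 2 and (G2), only $O(nb_t)$ non-regular indices of $\mathcal W$ have positive height. Each of these heights is at most $H+1$. With (5), we obtain
$$\sum_{i\in\mathcal W}h_i^+\le n(1+2\omega)-\frac n4\min(|\gamma|,1)+O(nb_tH).$$
By Lemma 1(b), the left side is at least $n(1+2\omega-1/N)$. Hence $|\gamma|=O(b_tH)=o(b_{t+1})$. This proves (i) for either sign of $\gamma$.

In all cases $|\gamma|\le H+1$. The shift therefore changes the height of a regular index of $\mathcal D_j$ by at most
$$\frac{|c|\,\tau_j^2}{\sqrt{2N}}\le\frac{|\gamma|\,n}{\tau_j^2}\le n^{-6}.$$
Together with (4), this proves (ii).

*Step 4: the defect persists.* The rows counted in the sum $S$ of the defective call have natural height at most $H/2$, because of step 1 of Algorithm 1. Discard the exceptional ones and those with $\bar h_i\le1/n$. By Step 1 and (G2), this lowers $S$ by $O(H)$.

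By (ii), at call $l$,
$$D_j\ge z+\frac1H-O\Big(\frac H{\sqrt N}\Big)\ge z+\frac1{2H}.$$
Since $l$ reaches $j-1$, Lemma 1(a) gives $C_j\ge1/(2H)-1/N>\omega$. This contradicts the definition of reaching $j-1$. ∎

### Proof of Proposition 1

Fix $j\ge1$ and work on $\mathcal G$. A call $l$ that reaches $j$ and is not $j$-new lies within $r_j$ of an earlier call that reaches $j$. Following such links backwards leads to a $j$-new call $l^*$ within $Qr_j$ of $l$. If $l$ is $j$-new, put $l^*=l$. In the same way, $l$ lies within $Q\rho_j$ of a $j$-fresh call.

Distinct $(j-1)$-new calls are at distance at least $r_{j-1}=n\rho_j$. They lead to distinct $j$-fresh calls, so
$$\nu_{j-1}\le f_j.\tag{6}$$

Next, we assign to each $(j-1)$-new call $l$ a $j$-new call that is not a defective fresh call.

- If $l^*$ qualifies, take $l^*$.
- Otherwise Lemma 6 gives a call $s$ that reaches $j$, with distance to $l^*$ in $(2Qr_j,\rho_j/2)$. Then $s^*\ne l^*$, and their distance is less than $\rho_j$. Two fresh calls cannot be that close, so $s^*$ is not fresh. Take $s^*$.

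The assigned call is within $2\rho_j$ of $l$, so the assignment is injective. Thus
$$\nu_{j-1}\le\nu_j-f'_j.\tag{7}$$

Add $\eta$ times (6) to (7) and take expectations. All counts are at most $Q$, and $\mathcal G$ has probability $1-o(1)$. Lemma 5(c) gives
$$(1+\eta)\operatorname E\nu_{j-1}\le\operatorname E\nu_j+o(1).$$
Iterate, starting from $\nu_m\le Q$. ∎

### Proof of Theorem 1

Treat the output as one more call, and use the construction with budget $Q+1$ and $\lambda=0$. By (2), choose $m$ and $\eta$ with
$$(1-\eta)^m=p,\qquad (Q+1)(1+\eta)^{-m}\le(Q+1)p+\beta/2 .$$

If the output reaches level 0, then $\nu_0\ge1$ or $\mathcal G$ fails. By Proposition 1 and Lemma 5(b), this has probability at most $(Q+1)p+\beta/2+o(1)$ on average over the problem.

Some problem satisfies both this bound, up to a further $o(1)$, and the conclusions of Lemma 2. For that problem, the set of points reaching level 0 has probability $1-o(1)$ under $\mu(\cdot\mid F)$. Comparing the two laws on this set proves the theorem for large $N$. ∎

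### Proof of Proposition 2

The case of no calls is trivial. Otherwise, compare the two records. Their successive conditional laws agree except for the newly revealed switches. Each of these is an independent Bernoulli variable with parameter $1/2$ or $(1+3\delta)/2$. It contributes a relative entropy of $-\frac12\log(1-9\delta^2)\le5\delta^2$.

By the chain rule, Lemma 5(d) and Proposition 1, the relative entropy between the records is at most
$$5\delta^2\cdot15\cdot6pQ+o(1)\le0.15+o(1).$$
Pinsker's inequality and Lemma 5(a, b) give the result, since $\sqrt{0.075}<0.28$. ∎

### Proof of Theorem 2

Apply (2) with $p_1=5p/2$, taking $m$ so large that $(1+\eta)^{-m}\le6p$. By Lemma 2, with probability $1-o(1)$, the failure probability is $p_1e^{-1}+o(1)$ under $\lambda=1$. Under $\lambda=1+3\delta$ it is $p_1e^{-1-3\delta}+o(1)$.

Both limits lie in $(p/2,p)$, and $(1+\delta)e^{-3\delta}<1-\delta$. The estimate therefore identifies $\lambda$ with probability at least $2/3-o(1)$ in both cases. The two output laws are then at distance at least $1/3-o(1)$. By Proposition 2, this is impossible when $Q\le1/(3000p\delta^2)$. ∎

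### Proof of Theorem 3

Apply (2) with $p_1=2ep<1$, again with $(1+\eta)^{-m}\le6p$. Add one Gaussian coordinate $x'$ and put $g_b(x,x')=g(x)+bx'$, where $b>0$. This function is concave, its value has a density, and a call to it can be answered by one call to $g$.

Choose $s$ with $\Phi(s)=e^{3\delta/2}/2$. Since $g\le0$, as $b\to0$,
$$\mu(g_b>-bs)=\operatorname E\,\Phi\big(s+g(X)/b\big)\longrightarrow\Phi(s)\,\mu(g=0).$$

Take $b$ small enough in terms of $N$ and $d$. By Lemma 2, with probability $1-o(1)$ the left side is $pe^{3\delta/2}+o(1)$ under $\lambda=1$. Under $\lambda=1+3\delta$ it is $pe^{-3\delta/2}+o(1)$.

The first limit exceeds $(1+\delta)p$, and the second is below $(1-\delta)p$. A correct $\widehat q$ thus lies above $-bs$ in the first case and below it in the second. Proposition 2 concludes as before. ∎

### Proof of Theorem 4

We use two known results.

- *Hypercontractivity* [17]. If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\varrho\,\mathrm{Id}$, then $\operatorname P[Z\in E,Z'\in E']\le(\mu(E)\mu(E'))^{1/(1+|\varrho|)}$.
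- *Volume estimation.* Let a convex subset of a ball of $\mathbb R^k$, given by a separation oracle, fill a fraction $v$ of the ball. One can estimate $v$ within $\delta v+\beta$, with failure probability $\beta$, using $\operatorname{poly}(k,1/\delta,\log1/\beta)$ queries. The shallow-cut ellipsoid method [9] either certifies $v\le\beta$ or rounds the set, and [7] then applies.

Let $p_X=\operatorname P[g(X)>q]$ and $t=\log(2/(p\delta))$. Put $L=C\sqrt t$ and $k=\lceil C't^2/(\kappa\delta^4)\rceil$, where $C$ and then $C'$ are large universal constants.

Let $G'$ be $G$ rounded up to a multiple of $k^{-2}$. Given $G'$, let $\vartheta$ be uniform in the ball of radius $e^{\kappa G'}$ of $\mathbb R^k$. Let $J$ be an independent $d\times k$ standard Gaussian matrix. Then $J\vartheta$ has the law of $|\vartheta|Z$.

*Bias.* The variable $\kappa^{-1}\log|\vartheta|$ has the law of $G'-\mathcal E/(k\kappa)$, with $\mathcal E$ an independent standard exponential. Its density is
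$$y\longmapsto\operatorname E\big[k\kappa\,e^{-k\kappa(G'-y)}\mathbf 1_{G'\ge y}\big].$$
Since $0\le G'-G\le k^{-2}$, this equals $\Phi'(y)(1+O(L/(k\kappa)))$ on $[-L,L]$. This variable, $G$ and $G'$ each leave $[-L,L]$ with probability at most $\delta p/100$. Hence $p'=\operatorname P[J\vartheta\in F]$ satisfies $|p'-p_X|\le\delta p_X/10$.

*Variance.* Put $V=\operatorname P[J\vartheta\in F\mid J]$, which has mean $p'$. Let $\varrho$ be the cosine between two independent copies of $\vartheta$. It is independent of their norms, and sub-Gaussian at scale $k^{-1/2}$. Hypercontractivity, followed by Jensen's inequality over the norms, gives
$$\operatorname EV^2\le\operatorname E\,p'^{\,2/(1+|\varrho|)}\le p'^2\operatorname Ee^{2t|\varrho|}=p'^2\big(1+O(t/\sqrt k)\big).$$
Thus $|V-p'|\le\delta p'/10$ with probability at least $0.9$.

*Computation.* Draw $J$ once. We have $V=\sum_y\operatorname P[G'=y]\,v_y$, where $v_y$ is the fraction of the ball of radius $e^{\kappa y}$ occupied by the convex set $\{\vartheta:g(J\vartheta)>q\}$. One call to $g$ answers a separation query for this set.

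Discard the terms with $|y|>L$. Estimate each of the remaining $O(Lk^2)$ fractions within $\delta(v_y+p)/10$, with total failure probability at most $0.1$. The weighted sum is within $\delta p_X$ of $p_X$ with probability at least $0.8$. The number of calls is polynomial in $k$, which does not depend on $d$. ∎
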